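\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Trace-based shifts with memory]{On trace-based shifts with memory: $O(m)$ iterations suffice for the dqds algorithm in exact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The shifts of the dqds algorithm are lower bounds on the smallest eigenvalue of a positive definite tridiagonal matrix $A$, and Laguerre's bound is the sharpest one determined by $\Tr(A^{-1})$ and $\Tr(A^{-2})$. We ask how many iterations trace-based shifts need to find all singular values of an $m\times m$ bidiagonal matrix. We work in exact arithmetic, with deflation at a relative tolerance $\tau\le1/m$ and without splitting. First, we construct a shift from the same two traces, remembered over the last $O(\log^3(1/\tau))$ iterations, and prove that it needs $O(m)$ iterations in total. The constant is very large, but it is independent of the matrix and of the tolerance. Next, we show that memory is essential. In the worst case, Laguerre's shift needs $\Theta(m\log(1/\tau))$ iterations, and every safe shift computed from a fixed number $p<m$ of current traces needs $\Omega((m-p)\log\log(1/\tau))$.
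\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be an $m\times m$ lower bidiagonal matrix with nonzero diagonal and subdiagonal entries, and let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of $A=BB^{\top}$. The dqds algorithm \cite{FP} computes these squared singular values to high relative accuracy by repeatedly subtracting a shift from the spectrum. To preserve positivity, the shift must be a lower bound on the smallest eigenvalue of the current matrix. An iteration costs $O(m)$ operations, so the aim of a shift strategy is to make the total number of iterations small.

Lower bounds built from the traces of inverse powers are natural shifts, since they are always positive and the traces are available in $O(m)$ operations \cite{Matt,YKY}. Yamamoto \cite{Yam} proved that Laguerre's bound is the best one computable from $\Tr(A^{-1})$ and $\Tr(A^{-2})$, and determined how far it can be from the eigenvalue. Those results concern a single step. Asymptotic orders of convergence are known for many shifts \cite{AMMS}, but they do not bound the time before the asymptotic regime begins. The best published worst-case bound for a whole run that we know is due to Li, Gu and Parlett \cite{LGP}: $O(m\log(m/\varepsilon))$ iterations for relative accuracy $\varepsilon$. In the related setting of real-rooted polynomials, the quasi-Laguerre iteration \cite{DJLZ} reuses data from the preceding point, and Louis and Vempala \cite{LV} find one extreme root with $O(\log m\log(1/\varepsilon))$ evaluations.

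In this paper, we address two questions. The first is whether a bounded number of iterations per singular value, averaged over the run, can be guaranteed for \emph{all} matrices and \emph{all} accuracies. We show that it can, and that the two traces in Laguerre's bound are enough if they are remembered. Let $\tau\le1/m$ be the deflation tolerance and $\Lambda=\log(1/\tau)$. Our shift uses the traces of the last $O(\Lambda^3)$ iterates and finds all eigenvalues with relative error at most $m\tau$ in $O(m)$ iterations (Theorem \ref{main}). The second question is whether memory is necessary. We show that the worst-case count for Laguerre's shift is $\Theta(m\Lambda)$, and that no fixed number of current traces removes the dependence on $\tau$ (Theorem \ref{lower}).

All results are for exact arithmetic and for the iteration of Section \ref{iter}, which deflates one eigenvalue at a time and does not split the matrix. The constant in Theorem \ref{main} is very large, and each shift costs $O(\Lambda^9)$ operations in addition to the traces. The theorem thus settles how many iterations are needed; it does not supply a practical code. Algorithms of other kinds have arithmetic cost nearly linear in $m$ \cite{BP}.

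Even in exact arithmetic, each deflation perturbs the remaining eigenvalues, so remembered traces are inexact. Our main observation concerns the first point that these inexact data cannot exclude from the spectrum. If we shift to that point, then either it is much closer to an eigenvalue, or the resolvent there is far from all moderate combinations of earlier resolvents. The second alternative cannot occur much more often than there are eigenvalues.

Several tools are borrowed. The deflation is a variant of the $d$-deflation of \cite{LGP}. The exclusion test is a rational, regularized form of the classical bound on a point mass by the Christoffel function \cite{Akh}. The determinant count is the elliptical potential argument of online learning \cite{APS}, and the dyadic low-rank approximation is that of the fast multipole method \cite{GR}. Charging rapid convergence to nested clusters is familiar from root isolation \cite{SM}.

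Section 2 describes the iteration and derives the new lower bound. Section 3 counts the iterations. Section 4 treats shifts without memory, and Section 5 concludes.

\section{A lower bound based on current and past traces}

\subsection{The dqds iteration}\label{iter}
Let $m\ge2$ and $0<\tau\le1/m$. Suppose that the current bidiagonal matrix $B$ has order $n$, diagonal entries $\sqrt{q_i}$ and subdiagonal entries $\sqrt{e_i}$, and put $e_n=0$. A \emph{sweep} with shift $s\ge0$ starts from $\pi_1=q_1$ and computes, for $i=1,\dots,n$,
\[
d_i=\max\{\pi_i-s,0\},\quad \hat q_i=d_i+e_i,\quad
\hat e_i=\frac{e_iq_{i+1}}{\hat q_i},\quad \pi_{i+1}=\frac{d_iq_{i+1}}{\hat q_i},
\]
where the last two are omitted for $i=n$. This is the dqds transform with negative values of $d_i$ replaced by zero. From $\hat q_i\hat e_i=e_iq_{i+1}$ and $\hat e_i+\pi_{i+1}=q_{i+1}$ we get
\[
\hat B\hat B^{\top}=B^{\top}B-sI+F,\qquad F=\operatorname{diag}(\max\{s-\pi_i,0\}),\qquad 0\preceq F\preceq sI .
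\]
If some $d_i$ vanishes, so do all later ones, and $\hat q_n=0$. Let $\mu$ be the smallest eigenvalue of $BB^\top$. If $s<\mu$, then $\hat B$ is nonsingular, so all $d_i$ are positive and $F=0$. By continuity, $F=0$ also for $s=\mu$. If $s\ge\mu$, the $d_i$ cannot all be positive, so $\hat q_n=0$. In that case a further sweep with shift zero makes the last row and column vanish. Deleting them leaves a positive array that carries the other $n-1$ eigenvalues.

The algorithm starts with $A_1=A$ and accumulated shift $\sigma_1=0$. At iteration $t$, let $\mu(t)$ be the smallest eigenvalue of the current matrix $A_t$. We choose a lower bound $0\le L_t\le\mu(t)$, perform a sweep with
\[
s_t=\max\{L_t,\tau\sigma_t\},
\]
and put $\sigma_{t+1}=\sigma_t+s_t$. If $\hat q_n=0$, the iteration is \emph{deflating}: we output $\sigma_{t+1}$ and reduce the order as above. The outputs are denoted by $\ell_1,\dots,\ell_m$. \emph{Phase $j$} consists of the iterations after the $(j-1)$st deflating one, up to and including the $j$th.

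In phase $j$, write $\lambda_j(t)<\dots<\lambda_m(t)$ for the eigenvalues of $A_t+\sigma_tI$, and put $\mu_i(t)=\lambda_i(t)-\sigma_t$ for $i\ge j$. For $i<j$, put $\lambda_i(t)=\ell_i$. Note that $F\ne0$ only if $s_t=\tau\sigma_t$. By Weyl's inequality, $\lambda_i(t)$ therefore changes only in the deflating iterations of phases $1,\dots,i$, and in each of them it increases by at most $\tau\sigma_t$. Hence, for $r\le t$ with $r$ in phase $j\le i$,
\begin{align}
0&\le\lambda_i(t)-\lambda_i(r)\le(t-r)\,\tau\min\{\sigma_t,\lambda_i(t)\},\label{drift}\\
0&\le\ell_i-\lambda_i(r)\le(i-j+1)\,\tau\ell_i .\label{final}
\end{align}
In particular $(1-m\tau)\ell_i\le\lambda_i\le\ell_i$, whatever the lower bounds $L_t$ are.

\subsection{The lower bound}\label{shift}
Define
\[
h_t=\{\Tr(A_t^{-2})\}^{-1/2},\qquad \xi_t=\frac{h_t}{\tau(\sigma_t+h_t)}\le\frac1\tau .
\]
Then $h_t\le\mu(t)\le\sqrt m\,h_t$. The number $\xi_t$ estimates the distance to the next eigenvalue in units of the tolerance, and it decreases within each phase. We always choose $L_t\ge h_t$, so that
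\begin{equation}\label{sep}
\sigma_{t+1}\ge\sigma_t+h_t .
\end{equation}
If $\xi_t<2$, we simply take $L_t=h_t$.

Now let $\xi_t\ge2$, so that $h_t>\tau\sigma_t$ and $s_t=L_t$. Let $t$ be in phase $j$, and put $y=\log\xi_t$. We use two sets of iterations. The first is
\[
S_t=\{r\ge1:\ t-y^3\le r\le t,\ h_r\ge\xi_t^{-1/8}h_t\}.
\]
The second is $S'_t=\{t-1,t\}$ if $t-1$ is in phase $j$, and $S'_t=\{t\}$ otherwise. For either set $S$, put
\[
v(z)=\Bigl(\frac1{z-\sigma_r}\Bigr)_{r\in S},\qquad G=\sum_{i\ge j}v(\lambda_i(t))\,v(\lambda_i(t))^{\top}.
\]
With $\varphi(z)=\sum_{i\ge j}(\lambda_i(t)-z)^{-1}$, we have
\begin{equation}\label{loewner}
G_{rr}=\varphi'(\sigma_r),\qquad G_{rr'}=\frac{\varphi(\sigma_r)-\varphi(\sigma_{r'})}{\sigma_r-\sigma_{r'}}\quad(r\ne r').
\end{equation}
We approximate $\varphi(\sigma_r)$ and $\varphi'(\sigma_r)$ by
\[
\Tr(A_r^{-k})-\sum_{i}(\ell_i-\sigma_r)^{-k},\qquad k=1,2,
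\]
respectively, where the sum runs over the values $\ell_i$ output in iterations $r,\dots,t-1$. Substituting these approximations in \eqref{loewner} gives a computable matrix $\hat G$. Finally, let
\[
\delta=\frac{4|S_t|\,y^3\,\xi_t^{-5/8}}{h_t^2}\quad\text{for }S=S_t,\qquad
\delta=\frac{\tau^4}{h_t^2}\quad\text{for }S=S'_t .
\]

\begin{Lem}\label{gram}
For both sets, $\|\hat G-G\|_2\le\delta/2$.
\end{Lem}

\begin{proof}
For $S'_t$ no deflation intervenes, so $\hat G=G$. For $S_t$, put $\Delta=y^3h_t/\xi_t$ and $h=\xi_t^{-1/8}h_t$. Since $\tau\sigma_t\le h_t/\xi_t$, \eqref{drift} shows that every eigenvalue has increased by at most $\Delta$ since iteration $r\in S_t$. The error in $\varphi(\sigma_r)$ therefore lies between $0$ and $\Delta\Tr(A_r^{-2})\le\Delta/h^2$. The error in $\varphi'(\sigma_r)$ lies between $0$ and $2\Delta\Tr(A_r^{-3})\le2\Delta/h^3$. By \eqref{sep}, the points $\sigma_r$, $r\in S_t$, are at least $h$ apart. Thus every entry of $\hat G-G$ has modulus at most $2\Delta/h^3=\delta/(2|S_t|)$.
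\end{proof}

Let $\kappa(z)$ be the sum, over the two sets, of $v(z)^{\top}(\hat G+\delta I)^{-1}v(z)$. At an eigenvalue $z=\lambda_i(t)$, $i\ge j$, we have $v(z)v(z)^{\top}\preceq G\prec\hat G+\delta I$, so $\kappa(z)\le2$. Hence
\[
z^*=\min\{z\ge\sigma_t+h_t:\ \kappa(z)\le2\}
\]
exists and satisfies $z^*\le\lambda_j(t)$. \emph{We take for $L_t$ any number with}
\begin{equation}\label{rule}
h_t\le L_t\le z^*-\sigma_t,\qquad \kappa(\sigma_t+L_t)\le4 .
\end{equation}
By the Cauchy--Schwarz inequality and Lemma \ref{gram}, the new point has the following property. For either set $S$ and every function $f(z)=\sum_{r\in S}c_r/(z-\sigma_r)$,
\begin{equation}\label{test}
f(\sigma_{t+1})^2\le4\bigl(\|f\|_t^2+2\delta\|c\|_2^2\bigr),\qquad\text{where }\|f\|_t^2=\sum_{i\ge j}f(\lambda_i(t))^2 .
\end{equation}

A number satisfying \eqref{rule} can be found in $O(\Lambda^9)$ operations, counting a square root or a logarithm as one operation. Indeed, $|S_t|\le\Lambda^3+1$, so this allows us to form and invert both matrices and to construct a Sturm sequence for the numerator of $\kappa-2$. If $\kappa(\sigma_t+h_t)\le2$, take $L_t=h_t$. Otherwise, locate $z^*$ by bisection in $[\sigma_t+h_t,\sigma_t+\sqrt m\,h_t]$ and use the left endpoint. Both matrices $\hat G+\delta I$ are at least $\tau^4h_t^{-2}I$. On this interval, $\sqrt\kappa$ therefore has Lipschitz constant at most $\sqrt{\Lambda^3+3}/(\tau^2h_t)$. Since $\log m\le\Lambda$, $O(\Lambda)$ bisection steps suffice.

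\section{The number of iterations}

Throughout this section the shifts are those of Section \ref{shift}, and $N$ is the total number of iterations. We put $\alpha=1/100$ and fix a sufficiently large absolute constant $Y_0\ge10^4$. Its size is used, finitely many times, to absorb constants and powers of $Y\ge Y_0$ into small fixed powers of $e^Y$.

For an iteration $t$ in phase $j$, define $u_t\in\mathbb R^m$ by
\[
u_t(i)=h_t/\mu_i(t)\quad(i\ge j),\qquad u_t(i)=0\quad(i<j).
\]
This is a unit vector. We shall show that most of the vectors $u_t$ are substantially independent of their predecessors, while all of them lie close to a subspace of small dimension.

\subsection{Preliminary estimates}
Call iteration $t$ \emph{ordinary} if it is not deflating, $\xi_t\ge e^{Y_0}$, and
\[
\sum_iu_t(i)^{1+\alpha}<\xi_t^{\alpha}.
\]
Otherwise call it \emph{exceptional}. For an ordinary iteration and every $\theta>0$,
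\begin{equation}\label{tail}
\sum_{i:\,u_t(i)\le\theta}u_t(i)^2\le\theta^{1-\alpha}\xi_t^{\alpha},
\qquad\text{and}\qquad \mu(t)\le\xi_t^{2\alpha}h_t .
\end{equation}
The first inequality is immediate, and the second follows from it with $\theta=h_t/\mu(t)$.

\begin{Lem}\label{exc}
$N$ is finite, and there are at most $C_0m$ exceptional iterations, where $C_0=1+400e^{\alpha Y_0}$.
\end{Lem}

\begin{proof}
Put $\eta_i=\mu_i(t)/(\tau\lambda_i(t))$ for the remaining eigenvalues, and let
\[
\Psi=\sum_i\{1-(1+\eta_i)^{-\alpha}\}\in[0,m].
\]
No $\mu_i(t)$ increases and no $\lambda_i(t)$ decreases, so $\Psi$ never increases. In a nondeflating iteration, $\mu_i(t)>\tau\sigma_t$ gives $\eta_i\ge1/2$, and $\eta_i$ is multiplied by $1-s_t/\mu_i(t)\le1-u_t(i)$. Also $\eta_i\le\xi_t/u_t(i)$. By concavity, $\Psi$ decreases by at least
\[
\alpha\sum_i\frac{u_t(i)\eta_i}{(1+\eta_i)^{1+\alpha}}
\ge\frac\alpha4\sum_iu_t(i)\eta_i^{-\alpha}
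\ge\frac\alpha4\,\xi_t^{-\alpha}\sum_iu_t(i)^{1+\alpha}.
\]
The last sum is at least $1$. The decrease is thus always at least $\alpha\tau^\alpha/4$, and it is at least $\alpha e^{-\alpha Y_0}/4$ if the iteration is exceptional. It remains to add the $m$ deflating iterations.
\end{proof}

The numbers $Y=(1+\alpha)^lY_0$, $l=0,1,\dots$, are called \emph{levels}. To a level $Y$ we attach
\[
E=e^Y,\qquad H=\lfloor Y^3\rfloor .
\]
An ordinary iteration \emph{has level $Y$} if $E\le\xi_t<E^{1+\alpha}$. Within a phase the level cannot increase. Since the eigenvalues move during the run, we measure gaps by the outputs:
\[
\gamma_i=\frac{\ell_{i+1}-\ell_i}{\tau\ell_{i+1}}\quad(0\le i<m),\qquad \ell_0=0,\qquad\gamma_m=\infty .
\]

\begin{Lem}\label{est}
Let $r$ be an ordinary iteration in phase $j$.
\begin{enumerate}
\item[(a)] $\gamma_{j-1}\ge\xi_r$.
\item[(b)] If $i\ge j$ and $0\le x-\lambda_i(r)\le K\tau x$, then
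\[
0\le u_r(i)-\frac{h_r}{x-\sigma_r}\le\frac K{\xi_r}\,u_r(i).
\]
\item[(c)] If $r$ has level at most $Y$, $j\le k<j+H$ and $\gamma_k>E^4$, then $\sum_{i>k}u_r(i)^2\le E^{-2.9}$.
\end{enumerate}
\end{Lem}

\begin{proof}
Part (a) follows from $\ell_{j-1}\le\sigma_r$ and $\ell_j\ge\sigma_r+h_r$. The difference in (b) equals $u_r(i)(x-\lambda_i(r))/(x-\sigma_r)$, and $x\ge\sigma_r+h_r$ gives $\tau x/(x-\sigma_r)\le1/\xi_r$. For (c), let $i>k$. By \eqref{final},
\[
\mu_i(r)\ge\lambda_{k+1}(r)-\ell_k\ge(\gamma_k-H-1)\tau\ell_{k+1}\ge E^4\tau\ell_k/2 .
\]
Since $h_r\le\xi_r\tau\ell_k$, we get $u_r(i)\le2E^{-2.99}$. Now apply \eqref{tail}.
\end{proof}

\subsection{Independence of the new vector}
The next lemma is the reason for the rule \eqref{rule}.

\begin{Lem}\label{new}
Let $t$ and $t+1$ be ordinary iterations of the same level $Y$, and let $\mathcal R$ be a set of ordinary iterations of level $Y$ contained in $[t-H,t-1]$. Then, for all real $a=(a_r)_{r\in\mathcal R}$,
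\[
\Bigl\|u_{t+1}-\sum_{r\in\mathcal R}a_ru_r\Bigr\|_2^2+E^{-1/5}\|a\|_2^2\ge E^{-1/10}.
\]
\end{Lem}

\begin{proof}
Suppose not. Then the first norm is less than $E^{-0.05}$, and $\|a\|_1\le\sqrt H\,E^{0.05}$. Iterations $t$ and $t+1$ lie in the same phase $j$, and we keep only the coordinates $i\ge j$.

First we pass from vectors to rational functions. By \eqref{drift} and Lemma \ref{est}(b), $u_r$ differs from $(h_r/(\lambda_i(t)-\sigma_r))_{i\ge j}$ by at most $H/E$ in norm. The latter vector has norm at most $h_r/h_t$. If $r\notin S_t$, this is less than $E^{-1/8}$, because $t-r\le H\le(\log\xi_t)^3$; we discard these terms. The total error is at most $\|a\|_1(H/E+E^{-1/8})\le E^{-0.05}$. Consequently,
\[
R(z)=\frac1{z-\sigma_{t+1}}-\sum_{r\in\mathcal R\cap S_t}\frac{b_r}{z-\sigma_r},\qquad b_r=\frac{a_rh_r}{h_{t+1}},
\]
satisfies $h_{t+1}\|R\|_t\le2E^{-0.05}$. For $r\in\mathcal R\cup\{t\}$, \eqref{sep} gives $h_r/h_{t+1}\le\xi_r/\xi_{t+1}\le E^\alpha$. Hence
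\[
h_t\|R\|_t\le2E^{-0.04},\qquad\|b\|_1\le\sqrt H\,E^{0.06}.
\]

Next we move the pole at $\sigma_{t+1}$ to $\sigma_t$. With $\theta_r=s_t/(\sigma_t-\sigma_r)$, let
\[
f(z)=\frac{z-\sigma_{t+1}}{z-\sigma_t}\,R(z)
=\frac{1+\sum_rb_r\theta_r}{z-\sigma_t}-\sum_r\frac{b_r(1+\theta_r)}{z-\sigma_r}.
\]
Then $f(\sigma_{t+1})=1/s_t$ and $\|f\|_t\le\|R\|_t$. By \eqref{tail}, $s_t\le\xi_t^{2\alpha}h_t$, while $\sigma_t-\sigma_r\ge h_r\ge\xi_t^{-1/8}h_t$. Thus $\theta_r\le E^{0.15}$, and the coefficient vector $c$ of $f$ satisfies $\|c\|_2\le4\sqrt H\,E^{0.21}$. For the set $S_t$ we have $h_t^2\delta\le E^{-1/2}$. Multiplying \eqref{test} by $h_t^2$, we obtain
\[
E^{-0.05}\le\xi_t^{-4\alpha}\le h_t^2/s_t^2\le4(4+32H)E^{-0.08},
\]
which is false for $Y\ge Y_0$.
\end{proof}

\subsection{Clusters and the total count}
It is not enough to compare Lemma \ref{new} with the dimension $m$ at each level, since there are about $\log\Lambda$ levels. We must arrange that each eigenvalue is counted at a bounded number of levels.

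Fix a level $Y$. Divide the iterations $1,\dots,N$ into consecutive \emph{blocks} of $H$ iterations, the last of which may be shorter. For a given block, let $j_0$ and $j_1$ be the phases of its first and last iterations. The list $j_0,\dots,j_1$ has at most $H$ members. Cutting it between $i$ and $i+1$ wherever $\gamma_i\ge E^{1/2}$ gives its \emph{clusters}. Cutting only where $\gamma_i>E^4$ gives its \emph{groups}. A group is \emph{trivial} if it is a single cluster and its last index $k$ has $\gamma_k>E^4$. Put
\[
\nu=\#\{i:\ j_0\le i<j_1,\ E^{1/2}\le\gamma_i\le E^4\},
\]
and let $\chi=1$ if $j_1<m$ and $\chi=0$ otherwise. A group of $c\ge2$ clusters contributes $c-1$ to $\nu$. A nontrivial group with one cluster must be the last group, and then $\chi=1$. So \emph{the nontrivial groups contain at most $2\nu+\chi$ clusters}.

An ordinary iteration of level $Y$ is \emph{isolated} if its phase lies in a trivial group of its block, and \emph{regular} otherwise. In both cases, its phase is the first index of a cluster, by Lemma \ref{est}(a).

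\begin{Lem}\label{iso}
There are at most $4m$ isolated iterations over all levels.
\end{Lem}

\begin{proof}
To an isolated iteration of level $Y$, attach its phase $j$ and the last index $k$ of its group. Then
\begin{equation}\label{pair}
k-j<H,\qquad\gamma_{j-1}\ge E,\qquad\gamma_i<E^{1/2}\ \ (j\le i<k),\qquad\gamma_k>E^4 .
\end{equation}
If $j<k$, the pair is determined by the position of a largest inner gap, because $\gamma_{j-1}$ and $\gamma_k$ are the nearest larger gaps on either side. Hence at most $2m$ pairs occur. We show that each is attached to at most two iterations.

Suppose that $t_1<t<t_3$ have the same pair. Write $E_1$ for the value of $E$ at the level of $t_1$, and $E_3,H_3$ for the values at the level of $t_3$. Put
\[
n_0=k-j+1,\qquad\gamma=\max\{1,\gamma_j,\dots,\gamma_{k-1}\},\qquad\Delta=\tau\ell_k .
\]
The iterations from $t_1$ to $t_3$ lie in phase $j$, so $\lambda_i(\cdot)$ is constant on them and $S'_t=\{t-1,t\}$. By \eqref{final},
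\begin{equation}\label{width}
\lambda_i(t)-\lambda_j(t)\le\ell_k-\lambda_j(t)\le n_0\gamma\Delta\qquad(j\le i\le k).
\end{equation}
We apply \eqref{test}, with the set $S'_t$, to
\[
f(z)=\frac{z-\lambda_j(t)}{(z-\sigma_{t-1})(z-\sigma_t)}
=\frac1{s_{t-1}}\Bigl(\frac{\mu(t-1)}{z-\sigma_{t-1}}-\frac{\mu(t)}{z-\sigma_t}\Bigr).
\]
Let $P=\mu(t-1)\mu(t)$. Then $|f(\sigma_{t+1})|\ge\mu(t+1)/P$, and $\|c\|_2^2\le2m$ because $s_{t-1}\ge\mu(t-1)/\sqrt m$. Moreover, $|f(\lambda_i(t))|$ is at most $n_0\gamma\Delta/P$ for $j\le i\le k$, and at most $1/\mu_i(t)$ for $i>k$. Therefore
\[
\mu(t+1)^2\le4\Bigl(n_0^3\gamma^2\Delta^2+\frac{P^2}{h_t^2}\sum_{i>k}u_t(i)^2+\frac{4m\tau^4P^2}{h_t^2}\Bigr).
\]
By \eqref{tail}, $\mu(t-1)\le\mu(t_1)\le\xi_{t_1}^{1+2\alpha}\Delta\le E_1^{1.04}\Delta$ and $\mu(t)/h_t\le E_1^{0.03}$. Lemma \ref{est}(c), used at the level of $t_1$, then bounds the second term in the parentheses by $\Delta^2$. The third is at most $4m^2\tau^2\Delta^2\le4\Delta^2$, since $\mu(t-1)\le\Delta/\tau$ and $\mu(t)^2\le mh_t^2$. Using \eqref{pair} for $t_3$, we conclude that
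\[
h_{t_3}\le\mu(t+1)\le5n_0^{3/2}\gamma\Delta\le5H_3^{3/2}E_3^{1/2}\Delta .
\]
On the other hand, $n_0\gamma\tau\le H_3E_3^{-1/2}\le1/2$, so \eqref{width} gives $\lambda_j(t_3)\ge\ell_k/2$. By \eqref{tail} again,
\[
h_{t_3}=\tau\xi_{t_3}(\sigma_{t_3}+h_{t_3})\ge\tau\xi_{t_3}^{1-2\alpha}\lambda_j(t_3)\ge E_3^{0.98}\Delta/2 .
\]
These two bounds on $h_{t_3}$ contradict each other.
\end{proof}

\begin{Lem}\label{rank}
For each level $Y$ and each of its blocks, there is a subspace $V\subset\mathbb R^m$ with
\[
\dim V\le2\nu+\chi+4Y^2\chi
\]
such that $\operatorname{dist}(u_r,V)\le E^{-1/10}$ for every regular iteration $r$ of level $Y$ in the block.
\end{Lem}

\begin{proof}
We include in $V$ the indicator vector of every cluster in a nontrivial group. Let $r$ be regular, in phase $j$. Since $j$ begins a cluster, $u_r$ vanishes on all earlier clusters. Consider a cluster of the group of $j$ that begins at or after $j$, and let $k$ be its last index. By \eqref{final}, each of its indices satisfies $0\le\ell_k-\lambda_i(r)\le2HE^{1/2}\tau\ell_k$. By Lemma \ref{est}(b), $u_r$ is constant on this cluster up to a relative error $2HE^{-1/2}$ in each entry.

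If the group of $j$ is not the last one, Lemma \ref{est}(c) shows that the entries of $u_r$ beyond it have norm at most $E^{-1.45}$, and we are done. If it is the last one, it remains to treat the coordinates $i>j_1$. These exist only when $\chi=1$.

Let $t^*$ be the last iteration of the block, and put
\[
x_0=\lambda_{j_1}(t^*),\qquad\Delta=\tau x_0,\qquad w_i=\lambda_i(t^*)-x_0\quad(i>j_1).
\]
Since $x_0\ge\sigma_r+h_r$, we have $x_0-\sigma_r\ge\xi_r\Delta\ge\Delta$ and $h_r\le\xi_r\Delta$. By \eqref{drift} and Lemma \ref{est}(b), $u_r(i)$ equals
\begin{equation}\label{kernel}
\frac{h_r}{w_i+x_0-\sigma_r}
\end{equation}
up to a relative error $H/E$.

Consider the intervals $[0,\Delta]$ and $(2^{l-1}\Delta,2^l\Delta]$ for $1\le l\le\lceil3Y\rceil$. They cover $[0,E^2\Delta]$. For each interval, include in $V$ all vectors that are supported on the indices $i>j_1$ with $w_i$ in that interval, and that are given there by a polynomial in $w_i$ of degree less than $\lceil Y\rceil$. This adds at most $(3Y+2)(Y+1)\le4Y^2$ dimensions.

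On each interval, the Taylor series of \eqref{kernel} about the midpoint is geometric with ratio of modulus at most $1/3$. Its first $\lceil Y\rceil$ terms therefore have relative error at most $1/E$. If $w_i$ lies beyond all the intervals, then $u_r(i)\le2\xi_r/E^2\le2E^{-0.99}$. By \eqref{tail}, these entries have squared norm at most $2E^{-0.97}$. Since $u_r$ is a unit vector, the errors add up to less than $E^{-1/10}$.
\end{proof}

We can now prove the main result.

\begin{The}\label{main}
There is an absolute constant $C$ with the following property. Let $m\ge2$, let $0<\tau\le1/m$, and let $B$ be any $m\times m$ lower bidiagonal matrix with nonzero diagonal and subdiagonal entries. In exact arithmetic, the iteration of Section \ref{iter} with the shifts of Section \ref{shift} stops after at most $Cm$ iterations, and its outputs satisfy
\[
(1-m\tau)\ell_i\le\lambda_i\le\ell_i\qquad(i=1,\dots,m).
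\]
The whole computation takes $O(m^2+m\log^9(1/\tau))$ operations.
\end{The}

\begin{proof}
The accuracy was shown in Section \ref{iter}. The operation count follows from the iteration count, because the two traces and the sweeps cost $O(m)$ operations per iteration \cite{YKY}.

By Lemmas \ref{exc} and \ref{iso}, at most $(2C_0+5)m$ iterations are exceptional, isolated, the very first, or the successor of an exceptional one. Every other iteration is regular and has an ordinary predecessor, necessarily in the same phase. We count these for a fixed level $Y$ and a fixed block.

Those whose predecessor has a higher level lie in distinct phases, and each of these phases begins a cluster in a nontrivial group. There are at most $2\nu+\chi$ of them.

Divide the rest into those with even index and those with odd index. Let $t_1<\dots<t_K$ be one of the two classes, and put $U=(u_{t_1},\dots,u_{t_K})$. Since consecutive indices differ by at least two, Lemma \ref{new} applies with $t+1=t_k$ and $\mathcal R=\{t_1,\dots,t_{k-1}\}$. It shows that every column of $\binom{U}{E^{-1/10}I}$ has squared distance at least $E^{-1/10}$ from the span of the preceding columns. The Gram determinant is the product of these squared distances, so
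\[
\det(I+E^{1/5}U^{\top}U)\ge E^{K/10}.
\]
The squared singular values of $U$ are at most $K\le H$. By Lemma \ref{rank} and the Eckart--Young theorem, those after the first $\dim V$ have sum at most $KE^{-1/5}$. Thus
\[
\det(I+E^{1/5}U^{\top}U)\le(1+HE^{1/5})^{\dim V}e^{K}.
\]
Taking logarithms gives
\[
K(Y/10-1)\le(Y/5+\log(H+1))\dim V,
\]
so $K\le3\dim V$. Altogether, the block contributes at most
\[
2\nu+\chi+6\dim V\le14\nu+25Y^2\chi .
\]

It remains to sum over blocks and levels. At a given level, the ranges $j_0\le i<j_1$ of different blocks are disjoint. A given gap satisfies $E^{1/2}\le\gamma_i\le E^4$ for at most $1+\log8/\log(1+\alpha)\le210$ levels. Hence the sum of all the numbers $\nu$ is at most $210m$. A block with $\chi=1$ is not the last one, so there are at most $N/H$ such blocks at level $Y$. Their terms $25Y^2$ add up to at most
\[
\sum_Y\frac{25Y^2N}{H}\le26N\sum_Y\frac1Y=\frac{2626N}{Y_0}\le\frac N2 .
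\]
Therefore $N\le(2C_0+2945)m+N/2$. Since $N$ is finite, the theorem follows.
\end{proof}

Each iteration outputs at most one eigenvalue, so the order $m$ cannot be improved. Note also that the theorem bounds the total; an individual phase may be long.

\section{Shifts without memory}

Call a strategy a \emph{$p$-trace strategy} if $L_t$ is a lower bound on the smallest eigenvalue of every symmetric positive definite matrix that has the same order as $A_t$ and the same traces $\Tr(A_t^{-1}),\dots,\Tr(A_t^{-p})$. Any general lower bound computed from these numbers alone is of this kind.

We use the following result of Yamamoto \cite[Section 2.2]{Yam}. Let $J_1$ and $J_2$ be the first two traces of inverse powers of a symmetric positive definite matrix of order $n\ge2$. Among all such matrices with these traces, the least value of the smallest eigenvalue is attained, and it equals Laguerre's bound
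\begin{equation}\label{lag}
\frac n{J_1+\sqrt{(n-1)(nJ_2-J_1^2)}} .
\end{equation}

\begin{The}\label{lower}
Consider the iteration of Section \ref{iter} in exact arithmetic, with $\tau\le\min\{1/m,1/100\}$.
\begin{enumerate}
\item[(i)] With Laguerre's bound, it takes at most $m+3m\log(1+1/\tau)$ iterations for every $B$. For $m\ge3$, there is a $B$ for which every $2$-trace strategy takes at least
\[
\Bigl\lfloor\frac{m-1}2\Bigr\rfloor\frac{\log(1/(28\tau))}{\log13}
\]
iterations.
\item[(ii)] For $m>p\ge3$, there is a $B$ for which every $p$-trace strategy takes at least
\[
(m-p)\,\frac{\log\log(1/\tau)}{2\log(p+2)}
\]
iterations.
\end{enumerate}
\end{The}

\begin{proof}
Laguerre's bound is at least $h_t$. As in Lemma \ref{exc}, the sum $\sum_i\log(1+\eta_i)$ never increases, and each nondeflating iteration decreases it by at least $\frac13\sum_iu_t(i)\ge\frac13$. This proves the upper bound.

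Any set of distinct positive numbers is the spectrum of an unreduced symmetric tridiagonal matrix, whose Cholesky factor can serve as $B$. For (i), take the first $m$ of the numbers
\[
4,\ 4(1+\tau),\ 4^2,\ 4^2(1+\tau),\ \dots,
\]
and consider an odd phase $j\le m-2$. For (ii), take $\lambda_i=4^i$ and consider a phase $j\le m-p$.

In both cases $\sum_{i\le k}\lambda_i\le3\lambda_k$, and $\ell_k\le\lambda_k+\tau\sum_{i\le k}\ell_i$ gives $\ell_k\le1.1\lambda_k$ by induction. Rescale so that $\lambda_j=1$. Then $\sum_{i<j}\lambda_i<0.7$, so throughout phase $j$ we have $\lambda_i\le\lambda_i(t)\le\lambda_i+\tau$ for $i\ge j$, and $\sigma_t\le2$. The phase starts with $\mu(t)\ge1/2$. Write $\mu=\mu(t)$.

(i) Suppose $\mu\ge14\tau$. The three largest eigenvalues of $A_t^{-1}$ are $1/\mu$, $y/\mu$ and $z/\mu$, where $y\ge7/8$ and $z\le1/2$. Replace these three by the extremal triple of Yamamoto's result, and keep the others. The two traces do not change, so \eqref{lag} with $n=3$ gives
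\[
\frac\mu{L_t}\ge\frac{1+y+z+\sqrt{2\{(1-y)^2+(1-z)^2+(y-z)^2\}}}3\ge\frac{2+2y-z}3\ge\frac{13}{12}.
\]
Also $\tau\sigma_t\le\mu/7$. Thus the iteration does not deflate, and $\mu(t+1)\ge\mu/13$. The phase therefore lasts at least $\log(1/(28\tau))/\log13$ iterations.

(ii) Let $x_1>\dots>x_{p+1}$ be the largest eigenvalues of $A_t^{-1}$, and let $Q(x)=\prod_i(x-x_i)$. We have $x_i\ge3x_{i+1}$ and $x_{p+1}/3\ge4^{-p-1}$. Hence $Q$ alternates in sign at the $p+1$ points $2x_i/3$, and has modulus at least $4^{-(p+1)^2}$ there. With $\beta=\frac12\,4^{-(p+1)^2}$, the polynomial $Q-\beta$ has $p$ positive roots between these points and a further root $x^*>x_1$.

By Newton's identities, the roots of $Q$ and of $Q-\beta$ have the same first $p$ power sums. Therefore $L_t\le1/x^*$. From $\beta=Q(x^*)\le(x^*-x_1)(x^*)^p$, and by separating the cases $x^*\ge2x_1$ and $x^*<2x_1$, we obtain
\[
\mu-L_t\ge\mu\,\frac{x^*-x_1}{x^*}\ge\min\Bigl\{\frac\mu2,\ \beta\mu\Bigl(\frac\mu2\Bigr)^{p+1}\Bigr\}\ge(4^{-p-1}\mu)^{p+2}.
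\]
While $\mu\ge4\tau$, we also have $\mu-\tau\sigma_t\ge\mu/2$. So the iteration does not deflate, and $\omega_t=4^{-p-2}\mu(t)$ satisfies $\omega_{t+1}\ge\omega_t^{p+2}$. At the start of the phase, $\omega_t\ge4^{-p-3}$. If the phase has $T$ iterations, it follows that
\[
\Lambda<(p+3)(p+2)^{T-1}\log4\le(p+2)^{2T}.
\]
Summing over the $m-p$ phases proves the claim.
\end{proof}

\section{Conclusion}

We studied the total number of dqds iterations with shifts computed from traces of inverse powers, in exact arithmetic and without splitting. For the first question, $\Tr(A^{-1})$ and $\Tr(A^{-2})$, remembered over $O(\log^3(1/\tau))$ iterations, reduce the count to the optimal order $m$, uniformly in the matrix and the tolerance. For the second, no fixed number of current traces can do the same, and the shift that is optimal for a single step has worst-case count of order $m\log(1/\tau)$. Reducing the constant and the cost of the shift, analyzing rounding errors, and extending the lower bounds to algorithms with splitting remain open.

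\begin{thebibliography}{99}

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari: Improved algorithms for linear stochastic bandits. Advances in Neural Information Processing Systems 24 (2011).

\bibitem{AMMS} K. Aishima, T. Matsuo, K. Murota, M. Sugihara: A survey on convergence theorems of the dqds algorithm for computing singular values. Technical Report METR 2009-52, University of Tokyo, 2009.

\bibitem{Akh} N. I. Akhiezer: The Classical Moment Problem and Some Related Questions in Analysis. Oliver \& Boyd, 1965.

\bibitem{BP} D. Bini, V. Y. Pan: Computing matrix eigenvalues and polynomial zeros where the output is real. SIAM J. Comput. 27 (1998), 1099--1115.

\bibitem{DJLZ} Q. Du, M. Jin, T. Y. Li, Z. Zeng: The quasi-Laguerre iteration. Math. Comp. 66 (1997), 345--361.

\bibitem{FP} K. V. Fernando, B. N. Parlett: Accurate singular values and differential qd algorithms. Numer. Math. 67 (1994), 191--229.

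\bibitem{GR} L. Greengard, V. Rokhlin: A fast algorithm for particle simulations. J. Comput. Phys. 73 (1987), 325--348.

\bibitem{LGP} S. Li, M. Gu, B. N. Parlett: An improved dqds algorithm. SIAM J. Sci. Comput. 36 (2014); arXiv:1209.5462.

\bibitem{LV} A. Louis, S. S. Vempala: Accelerated Newton iteration: roots of black box polynomials and matrix eigenvalues. arXiv:1511.03186.

\bibitem{Matt} U. von Matt: The orthogonal qd-algorithm. SIAM J. Sci. Comput. 18 (1997), 1163--1186.

\bibitem{SM} M. Sagraloff, K. Mehlhorn: Computing real roots of real polynomials. J. Symbolic Comput. 73 (2016); arXiv:1308.4088.

\bibitem{Yam} Y. Yamamoto: On the optimality and sharpness of Laguerre's lower bound on the smallest eigenvalue of a symmetric positive definite matrix. arXiv:1702.00108.

\bibitem{YKY} T. Yamashita, K. Kimura, Y. Yamamoto: A new subtraction-free formula for lower bounds of the minimal singular value of an upper bidiagonal matrix. Numer. Algorithms 69 (2015); arXiv:1401.2350.

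\end{thebibliography}

\end{document}
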